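# Efficient off-diagonal estimation of the covariance surface for sparse longitudinal or functional data

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel smoothers of the covariance function of sparse longitudinal data are asymptotically normal, with a variance proportional to the variance $v(s,t)$ of one raw covariance. We ask how far this constant can be lowered when the law of the trajectories is unknown. We take $s\ne t$, a bounded number of visits and i.i.d. visit times. Under fourth-moment and local smoothness conditions, a data-driven adjustment of the local linear smoother keeps its bias and replaces $v$ by a constant $v^*\le v$, defined by a projection. Suppose further that the errors are normal and that the trajectories are either bounded or Gaussian. Then $v^*$ is the local asymptotic minimax constant among all estimators of the smoothed covariance. It also determines the asymptotic length of the shortest honest equal-tailed, fixed-length confidence interval for the covariance itself. In these models the usual smoother is inefficient wherever the covariance is nonzero, and $v/v^*$ can be arbitrarily large.

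*Keywords:* Asymptotic efficiency; Control variates; Covariance function; Longitudinal data; Within-subject correlation

## 1. Introduction

In a longitudinal study, each random trajectory is recorded with error at a few scattered times. Its covariance $C(s,t)$ is usually estimated by smoothing the raw covariances, which are the products of two centered measurements on the same subject. Yao [15] derived the limiting normal distribution of such smoothers. Its variance is proportional to
$$v(s,t)=\operatorname{var}\{(Y_1-\mu(s))(Y_2-\mu(t))\mid T_1=s,\ T_2=t\},$$
exactly as if the raw covariances were independent. This "local property" says that the other visits of a subject do not harm the smoother. It leaves open whether they can help, and what the smallest attainable constant is.

For the mean function, Lin and Carroll [8] found that conventional kernel estimating equations do best by ignoring the correlation. Wang [12] then showed how to use it to reduce the variance, and Chen et al. [5] proved minimax efficiency among linear smoothers. For the covariance function, later distribution theory treats smoothers of the raw covariances under broader sampling plans [4,16], and minimax theory concerns rates [14]. Generalized least squares [13] and restricted likelihood [9] use the dependence among raw covariances through a normal working model. We know of no pointwise efficiency bound for the covariance function of a process with unspecified law.

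This paper gives such a bound and an estimator that attains it. The starting point is that the time of one visit is independent of what is recorded at the other visits. This yields many statistics whose mean is exactly zero for every process. Subtracting them from a smoother changes its variance without changing its bias. The main difficulty is to prove that no further gain is possible. We do so for normal errors and bounded or Gaussian trajectories, by showing that the efficient score can be approximated by perturbing the process with finitely many smooth curves. Outside the Gaussian case, the best adjustment can improve on every quadratic one by an unbounded factor.

Several ideas are borrowed. With two visits per subject, our projection is the one that Bickel et al. [3] found for a bivariate law with known marginals. With more visits, it resembles the augmentation used for missing data by Robins et al. [11]. Regression on a growing number of control variates is studied in [10]. Lemma 2 is a continuous, noisy counterpart of the fact that no-signalling distributions have signed hidden-variable representations [1]. Section 4 follows the two-point method of [2,6].

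Section 2 establishes the efficient variance for general two-dimensional kernel averages. Section 3 applies it to the covariance, and Section 4 treats confidence intervals. Section 5 evaluates the gain in the simulation model of [15], and Section 6 discusses the restrictions.

## 2. General results on the efficient variance for random design

The observations are $Z_{ij}=(T_{ij},Y_{ij})$, where
$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad 1\le j\le N_i,\quad 1\le i\le n. \tag{1}$$
The following conditions hold throughout.

**(A1)** The $X_i$ are copies of a process $X$ with law $P$ and continuous paths on a compact interval $\mathcal T$. The $T_{ij}$ have distribution $F$ with density $f$. The errors have a common law with mean zero and variance $\sigma^2\in(0,\infty)$. The $N_i$ are copies of $N$, where $1\le N\le m$, $m\ge2$ and $\Pr(N=m)>0$. All these variables are independent.

**(A2)** The points $s\neq t$ are interior to $\mathcal T$, and $f(s)f(t)>0$.

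Put
$$\nu=EN(N-1),\qquad \kappa=\nu f(s)f(t),\qquad \pi_l=l(l-1)\Pr(N=l)/\nu .$$
For a real function $\psi$ and $u=(u_1,u_2)$, let $\Psi(u)=\psi(u,X(u_1)+\varepsilon_1,X(u_2)+\varepsilon_2)$, and write $\Psi=\Psi(s,t)$. The kernel $K$, the bandwidth $h$ and the function $\psi$ satisfy the following.

**(B1)** $K$ is a Lipschitz probability density on $\mathbb R^2$, supported in $[-1,1]^2$, with $\int wK(w)\,dw=0$.

**(B2)** $n^{-1/2+\epsilon_0}\le h\le n^{-\epsilon_0}$ for some $\epsilon_0>0$ and all large $n$.

**(B3)** The map $(u,x)\mapsto\psi(u,x_1+\varepsilon_1,x_2+\varepsilon_2)$ is continuous into $L^2$ for $u$ near $(s,t)$ and $x\in\mathbb R^2$. Also $\Psi\in L^2$, and for some $\alpha>0$ each of
$$\|\Psi(u)-\Psi\|_2,\quad \|X(u_1)-X(s)\|_2,\quad \|X(u_2)-X(t)\|_2,\quad |f(u_1)-f(s)|,\quad |f(u_2)-f(t)|$$
is $O(|u-(s,t)|^\alpha)$.

Write $\|K\|^2=\int K^2$, $\delta_n=(nh^2)^{-1/2}$ and $K_h=K((T_1-s)/h,(T_2-t)/h)$. We call $[s-h,s+h]$ and $[t-h,t+h]$ the windows. For a function $H$ of the ordered data of one subject, define
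$$\Phi_i(H)=\frac1{(N_i-2)!}\sum_{\rho}H(N_i,Z_{i\rho(1)},\dots,Z_{i\rho(N_i)}),$$
where $\rho$ runs over all permutations, and set $\Phi_i(H)=0$ if $N_i=1$. When $H$ involves only the first two visits, this is the usual sum over ordered pairs. The Nadaraya–Watson estimator, and its population version when $X$ has law $Q$, are
$$\hat\theta=\frac{\sum_i\Phi_i(K_h\psi)}{\sum_i\Phi_i(K_h)},\qquad \theta_h(Q)=\frac{E_Q\Phi_1(K_h\psi)}{E\Phi_1(K_h)} .$$

To exclude superefficiency, we work in neighborhoods of $P$. Let $\mathcal P_n(A)$ consist of the laws $(1-a)P+aR$ with $0\le a\le A\delta_n$, where $R$ is concentrated on $C^2$ paths satisfying $\|x^{(r)}\|_\infty\le Ah^{-r}$ for $r=0,1,2$. At the usual bandwidth $h\asymp n^{-1/6}$ we have $\delta_n\asymp h^2$. The contamination then changes second derivatives of the mean and covariance by bounded amounts.

The efficient variance is defined through a *pinned subject*. This subject has $M$ visits, where $\Pr(M=l)=\pi_l$. Its first two times are $T_1=s$ and $T_2=t$, and everything else is generated as in (1). Let $\mathcal H$ be the Hilbert space of square integrable functions of $(M,Y_1,Y_2,Z_3,\dots,Z_M)$ that are symmetric in $Z_3,\dots,Z_M$. A *control* is a square integrable function $c$ of these data, of one of three kinds:

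1. $c$ does not depend on $Y_1$, or does not depend on $Y_2$.
2. For some $3\le j\le l$, $c$ vanishes unless $M=l$, does not depend on $Y_j$, and satisfies $\int c\,dF(T_j)=0$.
3. $c=\{\pi_m1(M=l)-\pi_l1(M=m)\}\,a(Y_1,Y_2,Z_3,\dots,Z_l)$ for some $2\le l<m$.

Let $\bar c$ be the symmetrization of $c$ in $Z_3,\dots,Z_M$, and let $\mathcal N\subset\mathcal H$ be the closed span of all the $\bar c$. Define
$$S^*=\Psi-\operatorname{proj}_{\mathcal N}\Psi,\qquad v^*=\|S^*\|^2=\langle\Psi,S^*\rangle . \tag{2}$$
Constants are controls, so $v^*\le\operatorname{var}\Psi$. If $m=2$, then $v^*=\inf_{a,b}E\{\Psi-a(Y_1)-b(Y_2)\}^2$.

### 2.1. Asymptotic normality of the adjusted smoother

Let $a$ and $b$ range over sines and cosines with rational frequency vectors, rescaled to be bounded by 1 and 1-Lipschitz. These functions are total in $L^2$ of every probability measure. List the following controls as $c_1,c_2,\dots$:

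- $1(M=l)\,a$, with $a$ free of $Y_j$ for a specified $j\in\{1,2\}$;
- $1(M=l)\{b(T_j)-\int b\,dF\}\,a$, with $a$ free of $Z_j$ and $3\le j\le l$;
- the controls of the third kind built from these functions $a$.

The closed span of the $\bar c_r$ is $\mathcal N$. Evaluate the $c_r$ on an actual subject by putting $M=N$, and set
$$V_{ir}=\begin{cases}\Phi_i\big(c_r\{K_h-\int K_h\,dF(T_j)\}\big)&\text{for the first kind},\\ \Phi_i(c_rK_h)&\text{otherwise.}\end{cases}$$
To obtain $\hat V_{ir}$, replace $F$ by the empirical distribution $\hat F$ of the pooled times, and $\pi_l$ by its sample version $\hat\pi_l$. We treat $m$ as known, since it equals $\max_iN_i$ with probability tending to one.

Let $J=\lceil\log n\rceil$, $\hat V_i=(\hat V_{i1},\dots,\hat V_{iJ})^T$ and $\hat U_i=\Phi_i(K_h(\psi-\hat\theta))$. The adjusted estimator is
$$\hat\theta^*=\hat\theta-\frac{\sum_i\hat\beta^T\hat V_i}{\sum_i\Phi_i(K_h)},\qquad \hat\beta=\arg\min_\beta\Big\{\delta_n^2\sum_i(\hat U_i-\beta^T\hat V_i)^2+\frac{|\beta|^2}J\Big\}. \tag{3}$$

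For the analysis, put $c_0=\Psi-E\Psi$ and $V_{i0}=U_i=\Phi_i(K_h(\psi-\theta_h(Q)))$.

**Lemma 1.** *Fix $A$. There is $\epsilon>0$ such that, uniformly in $Q\in\mathcal P_n(A)$ and $r,r'\ge0$,*
$$E_QV_{1r}=0,\qquad h^{-2}E_QV_{1r}V_{1r'}=\kappa\|K\|^2\langle\bar c_r,\bar c_{r'}\rangle+O(n^{-\epsilon}).$$
*Moreover, $h^{-2}E_QU_1^21(|U_1|>x_n)\to0$ uniformly in $Q$ whenever $x_n\to\infty$.*

**Proof.** By exchangeability, $E_Q\Phi_1(H)=\nu\sum_l\pi_lE_Q(H\mid N=l)$. For the first two kinds, each conditional mean vanishes because $T_j$ is independent of $(Z_k)_{k\ne j}$. For the third kind, the terms $N=l$ and $N=m$ cancel. For $r=0$, the mean vanishes by the definition of $\theta_h$.

Given $N$ and the times, all the variables have uniformly bounded second moments. The term containing $\int K_h\,dF$ is $O(h)$ and vanishes unless a window is visited. Its second moment is therefore $O(h^3)$. The remaining terms vanish unless both windows are visited. The event that this happens with at least three visits in the windows has probability $O(h^3)$. The contaminating law contributes $O(\delta_nh^2)$.

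It remains to consider $X\sim P$ with exactly one visit in each window, at $s+hw_1$ and $t+hw_2$. Then $\Phi_1(c_rK_h)=K(w)\bar c_r$, with these two visits listed first. The joint probability element of $N=l$ and $w$ is $\kappa\pi_lh^2\{1+O(h^\alpha+h)\}\,dw$.

By (B3) and the Lipschitz bound, moving the two times to $s$ and $t$ costs $O(h^\alpha)$ in $L^2$. Removing the restriction that the other times avoid the windows changes the conditional moments by $O(h)$. Also $\theta_h(Q)=E\Psi+O(h^\alpha+\delta_n)$. This proves the covariance formula. The last assertion follows from the same decomposition, because $\Psi(u)\to\Psi$ in $L^2$. ∎

**Theorem 1.** *Under (A1), (A2) and (B1)–(B3), for every $A$ and every sequence $Q_n\in\mathcal P_n(A)$,*
$$\sqrt{nh^2}\,\{\hat\theta^*-\theta_h(Q_n)\}\xrightarrow{D}N\big(0,\ v^*\|K\|^2/\kappa\big)\quad\text{under }Q_n .$$

**Proof.** We have
$$\hat\theta^*-\theta_h(Q_n)=\frac{\sum_i(U_i-\hat\beta^T\hat V_i)}{\sum_i\Phi_i(K_h)},\qquad \delta_n^2\sum_i\Phi_i(K_h)\xrightarrow{p}\kappa .$$

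We first bound the effect of estimating the design. Uniformly over subintervals $I$ of the windows, $|\hat F(I)-F(I)|=O_p((h/n)^{1/2})$. This follows by conditioning on the number of times in a window and applying the Dvoretzky–Kiefer–Wolfowitz inequality. Since $K$ has bounded variation in each variable, $\int K_h\,d(\hat F-F)(T_j)$ has the same order, uniformly in the other time. This error affects $O_p(nh)$ subjects.

The errors in $\int b\,d\hat F$ and $\hat\pi_l$ are uniformly $O_p(n^{-1/2})$, and affect $O_p(nh^2)$ subjects. Hence
$$\max_{i,r}|\hat V_{ir}-V_{ir}|=O_p(n^{-1/2}),\qquad \delta_n\sum_i\max_r|\hat V_{ir}-V_{ir}|=O_p(h^{1/2}). \tag{4}$$

Let $\beta_J$ minimize $\kappa\|K\|^2\|c_0-\sum_{r=1}^J\beta_r\bar c_r\|^2+|\beta|^2/J$. Comparison with $\beta=0$ gives $|\beta_J|^2=O(J)$. Comparison with each fixed, finitely supported $\beta$ gives
$$\Big\|c_0-\sum_{r=1}^J\beta_{Jr}\bar c_r\Big\|^2\to v^*. \tag{5}$$

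Write the two ridge solutions as $\beta_J=(\Sigma+J^{-1}\mathrm{Id})^{-1}\gamma$ and $\hat\beta=(\hat\Sigma+J^{-1}\mathrm{Id})^{-1}\hat\gamma$. The $V_{ir}$ with $r\ge1$ are uniformly bounded. Thus $\delta_n^2\sum_iV_{ir}V_{ir'}$ has variance $O(\delta_n^2)$ for $r\ge1$ and $r'\ge0$. Combine this with Lemma 1, (4) and $\hat\theta-\theta_h(Q_n)=O_p(\delta_n)$. After decreasing $\epsilon$,
$$\|\hat\Sigma-\Sigma\|+|\hat\gamma-\gamma|=O_p(Jn^{-\epsilon}).$$
Both inverses have norm at most $J$, so $|\hat\beta-\beta_J|=O_p(J^{5/2}n^{-\epsilon})$.

With $V_i=(V_{i1},\dots,V_{iJ})^T$, Lemma 1 gives $|\delta_n\sum_iV_i|=O_p(J^{1/2})$. Using (4) again,
$$\delta_n\sum_i(U_i-\hat\beta^T\hat V_i)=\delta_n\sum_i(U_i-\beta_J^TV_i)+o_p(1).$$
The summands on the right are i.i.d. and centered. By Lemma 1 and (5), the variance of the normalized sum tends to $\kappa\|K\|^2v^*$. Finally, $|\beta_J^TV_i|=O(J)=o(\delta_n^{-1})$, so the last assertion of Lemma 1 gives Lindeberg's condition. ∎

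### 2.2. Lower bound for arbitrary estimators

For the converse we add one condition.

**(C)** The errors are normal, with density $\varphi$, and $\|X\|_\infty\le B$ almost surely for some constant $B$.

Put $q(y)=\inf_{|\xi|\le B}\varphi(y-\xi)$. At any times $u_1,\dots,u_l$, the density of the responses satisfies
$$p_l(y\mid u)=E\prod_{j\le l}\varphi(y_j-X(u_j))\ \ge\ \text{const}\cdot\prod_{j\le l}q(y_j). \tag{6}$$
For every $B'$, the envelope $\bar q=\sup_{|\xi|\le B'}\varphi(\cdot-\xi)$ belongs to $L^2(dy/q)$.

Write $p=p_m(y\mid s,t,u_3,\dots,u_m)$. Let $\mathcal K$ be the space of functions $\eta(y_1,\dots,y_m,u_3,\dots,u_m)$ with
$$\|\eta\|_p^2=\int\frac{\eta^2}{p}\,dy\,dF(u_3)\cdots dF(u_m)<\infty .$$
Call $\eta\in\mathcal K$ *admissible* if it is symmetric in the visits $3,\dots,m$ and
$$\int\eta\,dy_1=\int\eta\,dy_2=0,\qquad \int\eta\,dy_j\ \text{ does not depend on }u_j\quad(j\ge3). \tag{7}$$
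For such $\eta$, define $S[\eta]\in\mathcal H$ to equal $E(\eta/p\mid Y_1,Y_2,Z_3,\dots,Z_l)$ on $\{M=l\}$. Here the expectation is taken for a pinned subject with $m$ visits. By Jensen's inequality, $\|S[\eta]\|\le\|\eta\|_p$.

Let $\eta^*$ be $p$ times the restriction of $S^*$ to $\{M=m\}$. Orthogonality to the first two kinds of controls says that $\eta^*$ is admissible. Orthogonality to the third kind says that $S^*=S[\eta^*]$.

Call a function *elementary* if it has the form
$$\{\varphi(y_1-\xi_1)-\varphi(y_1)\}\{\varphi(y_2-\xi_2)-\varphi(y_2)\}\prod_{j=3}^m\varphi(y_j-x(u_j)), \tag{8}$$
where $\xi_1,\xi_2\in\mathbb R$ and $x\in C^\infty(\mathcal T)$ vanishes near $s$ and $t$. Elementary functions are admissible.

**Lemma 2.** *Under (C), every admissible $\eta$ lies in the closed span in $\mathcal K$ of the elementary functions.*

**Proof.** *Reduction to products.* Let $r=1_{[0,1]}$, and define
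$$A_j\eta=r(y_j)\int\eta\,dy_j,\qquad \bar A_j\eta=r(y_j)\iint\eta\,dy_j\,dF(u_j).$$
With $p_{-j}=\int p\,dy_j$, we have
$$p\ge q(y_j)p_{-j},\qquad \Big(\int\eta\,dy_j\Big)^2\le p_{-j}\int\frac{\eta^2}p\,dy_j .$$
Hence $\|A_j\eta\|_p^2\le(\int_0^1dy/q)\|\eta\|_p^2$. The same bound holds for $\bar A_j$, by Jensen's inequality, because $p_{-j}$ is free of $u_j$. Therefore
$$\Pi=(\mathrm{Id}-A_1)(\mathrm{Id}-A_2)\prod_{j\ge3}(\mathrm{Id}-A_j+\bar A_j)$$
is bounded on $\mathcal K$. By (7), $\Pi\eta=\eta$.

Indicators of bounded rectangles are total in $\mathcal K$, so $\eta$ is in the closed span of their images under $\Pi$. Each image has the form
$$b_1(y_1)b_2(y_2)\prod_{j\ge3}\{a_jr(y_j)+1_{I_j}(u_j)b_j(y_j)\}.$$
Here the $a_j$ are constants, the $I_j$ are intervals, and each $b_j$ is bounded and compactly supported, with integral zero. By (6), such a product may be approximated factor by factor, using the weight $1/q(y_j)$.

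*Approximation of the factors.* The translates of $\varphi$ are total in $L^2(dy/q)$. Indeed, if $b$ is orthogonal to all of them, then $b\varphi/q$ has zero Laplace transform. Integration is a continuous functional on this space, so each $b_j$ lies in the closed span of the differences $\varphi(\cdot-\xi)-\varphi$.

Write $\varphi_x(u,y)=\varphi(y-x(u))$, and note that
$$1_I(u)\{\varphi(y-\xi)-\varphi(y)\}=\varphi_{\xi1_I}(u,y)-\varphi_0(u,y).$$
Thus every factor with $j\ge3$ lies in the closed span of the $\varphi_x$, with $x$ a step function. If $m=2$, there are no such factors and the proof is complete.

*Passage to a single curve.* Symmetrization is a contraction of $\mathcal K$ and fixes $\eta$. By polarization, the symmetrization of $\varphi_{x_3}\otimes\dots\otimes\varphi_{x_m}$ is a linear combination of the powers
$$\Big(|E|^{-1}\sum_{j\in E}\varphi_{x_j}\Big)^{\otimes(m-2)},\qquad \emptyset\ne E\subset\{3,\dots,m\}. \tag{9}$$
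Cut $\mathcal T$ into short intervals. On each one independently, let $x$ equal $x_j$ for a uniformly chosen $j\in E$. The average of $\varphi_x^{\otimes(m-2)}$ over these finitely many choices equals (9), unless two of $u_3,\dots,u_m$ lie in the same interval. That event has probability tending to zero with the mesh.

Finally, each step function is an almost everywhere limit of uniformly bounded smooth functions that vanish near $s$ and $t$. After multiplication by the first two factors, both approximations converge in $\mathcal K$, by (6) and domination by $\bar q$. ∎

**Theorem 2.** *Assume (A1), (A2), (B1)–(B3) and (C). Let $\ell$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. Then*
$$\lim_{A\to\infty}\liminf_{n\to\infty}\ \inf_{\tilde\theta}\sup_{Q\in\mathcal P_n(A)}E_Q\,\ell\big(\sqrt{nh^2}\{\tilde\theta-\theta_h(Q)\}\big)=E\ell(\mathcal Z),$$
*where $\mathcal Z\sim N(0,v^*\|K\|^2/\kappa)$. The infimum is over all estimators, which may depend on $P$, $f$, $\sigma^2$ and the law of $N$.*

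**Proof.** Theorem 1 gives the upper bound. For the lower bound we may assume $v^*>0$.

*The perturbation.* By Lemma 2 there is a finite combination $\eta=\sum_k\lambda_k\eta_k$ of elementary functions such that $\langle\Psi,S[\eta]\rangle=1$ and $\|S[\eta]\|^2$ is arbitrarily close to $1/v^*$. Let $\eta_k$ have parameters $\xi_{k1},\xi_{k2},x_k$.

Choose finitely many smooth functions $\chi_a\ge0$, supported on short intervals, whose sum is at most 1 and equals 1 on $[-1,1]$. Arrange that at most two are nonzero at any point, and that all are $\{0,1\}$-valued outside a set of small measure. Let $g_{ab}$ be the maximum of $K$ on the support of $\chi_a\otimes\chi_b$, and put
$$g(w)=\sum_{a,b}g_{ab}\chi_a(w_1)\chi_b(w_2).$$
Then $K\le g\le\max K$, and $g$ is uniformly close to $K$. Define curves, and a signed measure on them, by
$$x_{kab}^{e_1e_2}(u)=x_k(u)+e_1\xi_{k1}\chi_a\Big(\frac{u-s}h\Big)+e_2\xi_{k2}\chi_b\Big(\frac{u-t}h\Big),$$
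$$\zeta=\sum_{k,a,b}\lambda_kg_{ab}\sum_{e_1,e_2\in\{0,1\}}(-1)^{e_1+e_2}\,\delta_{x_{kab}^{e_1e_2}}. \tag{10}$$

Fix $\tau_0>0$. Let $\Lambda\ge\tau_0|\zeta|$ be a measure whose total mass $\|\Lambda\|$ does not depend on $n$, carried by smooth curves with $\|x^{(r)}\|_\infty=O(h^{-r})$ for $r\le2$. For $|\tau|\le\tau_0$, set
$$Q_{n,\tau}=(1-\delta_n\|\Lambda\|)P+\delta_n(\Lambda+\tau\zeta). \tag{11}$$
For large $A$ and $n$, these laws belong to $\mathcal P_n(A)$.

*The likelihood.* Let $\dot p(y\mid u)=\int\prod_j\varphi(y_j-x(u_j))\,\zeta(dx)$. The alternating signs in (10) make $\dot p$ vanish unless the subject has a visit within $O(h)$ of $s$ and another within $O(h)$ of $t$. As before, configurations with a third such visit have probability $O(h^3)$.

Suppose there are exactly two such visits, at $s+hw_1$ and $t+hw_2$, and $l$ visits in all. Then
$$\dot p=p_l(y\mid s,t,u_3,\dots,u_l)\,S[\eta^w],$$
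where $\eta^w=\sum_{a,b}g_{ab}\eta_{ab}^w$, and $\eta_{ab}^w$ is $\eta$ with $(\xi_{k1},\xi_{k2})$ replaced by $(\xi_{k1}\chi_a(w_1),\xi_{k2}\chi_b(w_2))$. Outside a set of $w$ of small measure, $\eta^w=g(w)\eta$. On that set, $\|\eta^w\|_p$ is bounded independently of the choice of the $\chi_a$.

Let $p^0$ be the conditional density of the responses under $Q_{n,0}$, and put $r_n=\dot p/p^0$. The likelihood ratio of one subject is $1+\tau\delta_nr_n$, and $E_0r_n=0$. By (6),
$$|r_n|\le\text{const}\prod_j\frac{\bar q}q(y_j),\qquad r_n^2p^0\le\text{const}\prod_j\frac{\bar q^2}q(y_j).$$
For fixed $w$, the density $p^0$ converges pointwise to that of the pinned subject. Dominated convergence therefore gives
$$h^{-2}E_0r_n^2\to I:=\kappa\int\|S[\eta^w]\|^2dw,\qquad h^{-2}E_0r_n^21(\delta_n|r_n|>\epsilon)\to0$$
for every $\epsilon>0$. Since $n\delta_n^2=h^{-2}$, Lindeberg's theorem and a Taylor expansion show that the log-likelihood ratio of the sample is
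$$\tau\Delta_n-\tau^2I/2+o_p(1),\qquad \Delta_n\xrightarrow{D}N(0,I). \tag{12}$$

*The risk.* By (B3),
$$\theta_h(Q_{n,\tau})-\theta_h(Q_{n,0})=\tau\delta_n\{D+o(1)\},\qquad D=\int K(w)\langle\Psi,S[\eta^w]\rangle\,dw .$$
By (12) and the Hájek–Le Cam asymptotic minimax theorem [7], the lower limit of the minimax risk is at least the minimax risk for estimating $D\tau$ from one $N(\tau,1/I)$ observation with $|\tau|\le\tau_0$.

Neither $D$ nor $I$ depends on $\tau_0$. As $\tau_0\to\infty$, this risk tends to the expected loss of a $N(0,D^2/I)$ variable. By choosing first $\eta$ and then the $\chi_a$, we can make
$$D\ \text{arbitrarily close to}\ \|K\|^2,\qquad I\ \text{arbitrarily close to}\ \kappa\|K\|^2/v^*. \tag{13}$$
The result follows. ∎

## 3. Applications to covariance estimators

Let $\mu$ and $C$ be the mean and covariance functions under $P$. From now on,
$$\psi(u,y)=(y_1-\mu(u_1))(y_2-\mu(u_2)),$$
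so that $\operatorname{var}\Psi=v(s,t)=:v$. We use the following condition, which implies (B3).

**(D)** Let $\mathcal U$ be a product of two disjoint closed intervals, with $(s,t)$ in its interior. On these intervals, $f$ is Hölder continuous, $u\mapsto X(u)$ is Hölder continuous into $L^4$, and $\mu$ is $C^2$. The function $C$ is $C^2$ on $\mathcal U$.

For $Q\in\mathcal P_n(A)$ with covariance $C_Q$, we have $E_Q\Psi(u)=C_Q(u)+O(\delta_n^2)$ on $\mathcal U$. Theorem 2 is therefore a lower bound for estimating the smoothed covariance.

### 3.1. Asymptotic distribution of the adjusted local linear estimator

Take $h\asymp n^{-1/6}$ and $Q_n\in\mathcal P_n(A)$, with mean $\mu_n$ and covariance $C_n$. We need a pilot estimator satisfying
$$\sup_{\text{windows}}|\hat\mu-\mu_n|=o_p(n^{-1/3}). \tag{14}$$
For example, fit least squares lines on bins of length of order $n^{-1/5}$. There are $O(n^{1/30})$ bins, and their rescaled Gram matrices are all well conditioned with probability tending to one. Each fit then has conditional root mean squared error $O(n^{-2/5})$. By Chebyshev's inequality, the largest error is $O_p(n^{-23/60})$.

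Let $\hat C_L$ be the local linear estimator at $(s,t)$ based on the raw covariances formed with $\hat\mu$, as in [15]. Let $\hat C^*$ be $\hat C_L$ minus the correction in (3), with $\hat\mu$ in place of $\mu$.

**Corollary 1.** *Assume (A1), (A2), (B1), (D), (14) and $nh^6\to d^2$, where $0<d<\infty$. Then, under $P$,*
$$\sqrt{nh^2}\,\{\hat C^*-C(s,t)\}\xrightarrow{D}N\Big(\frac d2\int w^T\nabla^2C(s,t)\,w\,K(w)\,dw,\ \ \frac{v^*\|K\|^2}{\kappa}\Big).$$
*The unadjusted estimator $\hat C_L$ has the same limit with $v$ in place of $v^*$.*

**Proof.** We argue along $Q_n$, for use in Section 4. The local linear weight of a pair at $(s,t)+hw$ is
$$\omega_{ijk}=\kappa^{-1}\delta_n^2K(w)(1+a_n+b_n^Tw),$$
where $a_n$ and $b_n$ are $o_p(1)$ and common to all pairs. By (14), replacing $\hat\mu$ by $\mu_n$ changes $\hat C_L$ by $o_p(\delta_n)$. Call the resulting raw covariances $R_{ijk}$, and put $e_{ijk}=R_{ijk}-C_n(T_{ij},T_{ik})$.

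The sums $\delta_n^2\sum K(w)(1,w^T)e_{ijk}$ are centered and $O_p(\delta_n)$. Moreover, $\sum_{j\ne k}K(w)e_{ijk}-U_i$ has mean zero and second moment $o(h^2)$. Using $\hat\mu$ changes each entry of $\hat\gamma$ by $O_p(\delta_n)$, uniformly, so the proof of Theorem 1 is unaffected. Since the weights reproduce affine functions,
$$\hat C^*-C_n(s,t)=\hat\theta^*-\theta_h(Q_n)+\sum\omega_{ijk}\,\mathrm{rem}_n(T_{ij},T_{ik})+o_p(\delta_n), \tag{15}$$
where $\mathrm{rem}_n$ is the first-order Taylor remainder of $C_n$ at $(s,t)$.

For $Q_n=P$, the weighted remainder is $\frac{h^2}2\int w^T\nabla^2C\,w\,K+o_p(h^2)$, and Theorem 1 applies. Omitting the correction gives the statement for $\hat C_L$. ∎

### 3.2. Size of the efficient variance

We will use the identity
$$E(\varepsilon_1\varepsilon_2\,c)=0\quad\text{for every control }c,\qquad E(\varepsilon_1\varepsilon_2\Psi)=\sigma^4 . \tag{16}$$
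The first equality follows by integrating out $\varepsilon_1$ or $\varepsilon_2$, then $T_j$, and then $M$, for the three kinds respectively.

**Corollary 2.** *Assume (A1), (A2) and (D).*

*(a) $\sigma^4\le v^*\le v$. If the law of $N$ varies so that $N\ge l$ with $l\to\infty$, then $v^*\to\sigma^4$.*

*(b) If the errors have a bounded, continuous, positive density and $C(s,t)\ne0$, then $v^*<v$.*

*(c) Suppose that $E\varepsilon_1^4<\infty$ and $X(t)=G(X(s))$, where $\lambda^{-1}\le G'\le\lambda$ on $\mathbb R$. Then*
$$v^*\le\tfrac14\lambda^2(1+\lambda)^4E\varepsilon_1^4 .$$

**Proof.** (a) By (16), $\sigma^4=E(\varepsilon_1\varepsilon_2S^*)\le\sigma^2\sqrt{v^*}$.

For the limit, put $\hat X(u)=E\{X(u)\mid Z_3,\dots,Z_l\}$. Both $X(s)$ and $X(t)$ are $L^2$ limits of local averages of an infinite sequence of visits. Martingale convergence therefore gives $\hat X(s)\to X(s)$ and $\hat X(t)\to X(t)$ in $L^4$. The product $(Y_1-\hat X(s))(Y_2-\hat X(t))$ differs from $\Psi$ by controls of the first kind, and its second moment tends to $\sigma^4$. Symmetrization does not increase this moment.

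(b) If $v^*=v$, then $\Psi-C(s,t)$ is orthogonal to $\mathcal N$. Hence, for almost every $y$,
$$(y-\mu(s))\,E\{X(t)-\mu(t)\mid Y_1=y\}=C(s,t).$$
By Bayes' formula, the conditional mean is continuous in $y$. Letting $y\to\mu(s)$ gives $C(s,t)=0$.

(c) Let $a'=G$, and let $b$ be the Legendre transform of $a$. Since $b''\le\lambda$,
$$0\le a(Y_1)+b(Y_2)-Y_1Y_2\le\tfrac\lambda2\{Y_2-G(Y_1)\}^2\le\tfrac\lambda2(|\varepsilon_2|+\lambda|\varepsilon_1|)^2 .$$
The variable $Y_1Y_2-a(Y_1)-b(Y_2)$ differs from $\Psi$ by controls of the first kind. Minkowski's inequality completes the proof. ∎

Part (c) shows why quadratic adjustments do not suffice. Take $N\equiv2$, normal errors, $0<s<t$ and $X(u)=e^{\Theta u}$, with $\Theta$ uniform on $[0,1]$. Then $v^*\asymp\sigma^4$ as $\sigma\to0$.

By conditioning on $\Theta$, the $L^2$ distance from $Y_1Y_2$ to the span of $1,Y_1,Y_2,Y_1^2,Y_2^2$ is at least the distance from $e^{(s+t)\Theta}$ to the span of $1,e^{s\Theta},e^{t\Theta},e^{2s\Theta},e^{2t\Theta}$. This distance is positive and does not depend on $\sigma$. Every quadratic adjustment, and the unadjusted smoother, therefore loses a factor of order at least $\sigma^{-4}$.

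For Gaussian trajectories, quadratic adjustments do suffice. The bound is then a covariance analog of the variance in [12].

**Corollary 3.** *Assume (A1), (A2) and (D), with $X$ and the errors Gaussian. Let $\Omega$ be the inverse covariance matrix of the responses of a pinned subject, given $M$ and its times. Then*
$$v^*=\frac1{E(\Omega_{11}\Omega_{22}+\Omega_{12}^2)}. \tag{17}$$
*For the present $\psi$, Theorem 2 holds with this Gaussian assumption in place of (C).*

**Proof.** Let $\tilde Y$ be the centered response vector, and put $\Gamma=\Omega_{11}\Omega_{22}+\Omega_{12}^2$. Gaussian conditioning gives
$$S:=\sigma^{-4}E(\varepsilon_1\varepsilon_2\mid\text{data})=(\Omega\tilde Y)_1(\Omega\tilde Y)_2-\Omega_{12}.$$
By (16), $S\perp\mathcal N$ and $\langle\Psi,S\rangle=1$. Expanding the product shows that $S-\Gamma\Psi$ is a sum of controls of the first kind.

Integrating out $T_3,\dots,T_M$ one at a time writes $\{\Gamma-E(\Gamma\mid M)\}\Psi$ as a sum of controls of the second kind. Also, $\{E(\Gamma\mid M)-E\Gamma\}\Psi$ is a combination of controls of the third kind. Hence $S^*=S/E\Gamma$, which proves (17).

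The proof of Theorem 2 used boundedness only for (6) and for the approximation of $\eta^*$. Inequality (6) still holds, with constant $\Pr(\|X\|_\infty\le B)>0$ for large $B$. With $u_1=s$ and $u_2=t$,
$$\eta^*=v^*\sigma^{-4}E\Big\{(y_1-X(s))(y_2-X(t))\prod_{j\le m}\varphi(y_j-X(u_j))\Big\}.$$
Insert $1(\|X\|_\infty\le B)$ in this expectation and in the one defining $p$, and call the results $\eta_B$ and $p_B$. Jensen's inequality gives $\|\eta_B-\eta^*\|_p\to0$ as $B\to\infty$, and also $\|\eta_B\|_{p_B}<\infty$.

The function $\eta_B$ is symmetric and satisfies (7). Lemma 2, applied to the conditioned process, approximates it by elementary combinations in $\|\cdot\|_{p_B}$. This norm dominates $\|\cdot\|_p$, which completes the proof. ∎

## 4. Extension to confidence intervals

Theorem 2 fixes a kernel and its bias. We now show that $v^*$ also governs inference on $C(s,t)$ itself, over all procedures. Consider the curvature bound
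$$|C_Q(u)-C_Q(s,t)-\nabla C_Q(s,t)^T\{u-(s,t)\}|\le L|u-(s,t)|^2,\qquad u\in\mathcal U. \tag{18}$$
Fix $\gamma\in(0,1/2)$, and let $z_\gamma$ be the upper $\gamma$ quantile of the standard normal law. Take
$$h=(d^2/n)^{1/6},\qquad d=\Big(\frac{3z_\gamma^2v^*}{\pi L^2\kappa}\Big)^{1/2}.$$

Call a random interval of nonrandom length *honest* if, for every $Q\in\mathcal P_n(A)$ satisfying (18), it misses $C_Q(s,t)$ on each side with probability at most $\gamma$. Let $e_n(A)$ be the infimum of the lengths of honest intervals.

**Theorem 3.** *Assume (A1), (A2) and (D), with normal errors and with $X$ either bounded or Gaussian. Suppose that $P$ satisfies (18) with a constant $L_0<L$. Then*
$$\lim_{A\to\infty}\liminf_{n\to\infty}n^{1/3}e_n(A)=\lim_{A\to\infty}\limsup_{n\to\infty}n^{1/3}e_n(A)=\Big(\frac{24\,L\,z_\gamma^2\,v^*}{\pi\kappa}\Big)^{1/3}.$$

**Proof.** The asserted length is $2Lh^2$. Take $K(w)=\frac2\pi(1-|w|^2)_+$, for which $\int|w|^2K=1/3$ and $\|K\|^2=4/(3\pi)$. Note that $h^2=d\delta_n$.

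*Upper bound.* Under (18), the weighted remainder in (15) is at most $Lh^2/3+o_p(h^2)$ in absolute value. Also,
$$z_\gamma\delta_n(v^*\|K\|^2/\kappa)^{1/2}=2Lh^2/3 .$$
Theorem 1 and (15) hold along every sequence $Q_n$. Hence, for each $\epsilon>0$, the interval $\hat C^*\pm(1+\epsilon)Lh^2$ is honest for all large $n$.

*Lower bound.* Fix $L_1\in(0,L)$, and use (11) with $\tau=\pm\tau_0$, where $\tau_0=L_1d/K(0)$. We choose $\Lambda$ so that both laws satisfy (18). Write $u=(s,t)+hw$.

The measure $\zeta$ contributes nothing to the mean function. Its contribution to $EX(u_1)X(u_2)$ on $\mathcal U$ is exactly $g(w)$, because $\sum_k\lambda_k\xi_{k1}\xi_{k2}=\langle\Psi,S[\eta]\rangle=1$. Since $K\le g\le K(0)$, the function $g_1=g/K(0)$ satisfies
$$|g_1(w)-1|\le\min(1,|w|^2).$$

Take $\Lambda=\Lambda_1+\Lambda_2$. The measure $\Lambda_1$ puts mass $\tau_0|\lambda_kg_{ab}|$ on $x_{kab}^{e_1e_2}$ for all $e_1,e_2\in\{-1,0,1\}$. It dominates $\tau_0|\zeta|$. By sign symmetry, its first moments and its second moments on $\mathcal U$ are fixed smooth functions.

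To define $\Lambda_2$, choose $\rho$ with $L_0+L_1/\rho^2<L$. Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ on $[-\rho,\rho]$. Put
$$g_0(w)=\tfrac12\,w^T\nabla^2C(s,t)\,w\ \chi(w_1)\chi(w_2).$$
The function $-d\,g_0$ is a sum of three products $b_1(w_1)b_2(w_2)$. For each product, let $\Lambda_2$ put mass $1/2$ on each of the two curves $\pm\{b_1((\cdot-s)/h)+b_2((\cdot-t)/h)\}$.

On $\mathcal U$, the covariances of the two laws are then
$$C_\pm(u)=C(u)-h^2g_0(w)\pm L_1h^2g_1(w)+O(\delta_n),$$
where the last term is $O(\delta_n)$ in $C^2$ norm. Divide the absolute Taylor remainder of $C_\pm$ by $h^2|w|^2$. Uniformly, the result is at most $L_1+o(1)$ for $|w|\le\rho$, and at most $L_0+L_1/\rho^2+o(1)$ for $|w|>\rho$. Thus (18) holds for large $n$.

The two values $C_\pm(s,t)$ differ by $2L_1h^2$. A shorter honest interval would give a test between the two laws with both error probabilities at most $\gamma$. By (12), the smallest possible sum of the two errors tends to $2\Pr\{N(0,1)>\tau_0\sqrt I\}$. By (13), $\tau_0\sqrt I$ can be made arbitrarily close to $(L_1/L)z_\gamma<z_\gamma$, so this sum exceeds $2\gamma$.

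Hence $e_n(A)\ge2L_1h^2$ for large $A$ and $n$. Letting $L_1\uparrow L$ finishes the proof. ∎

## 5. Numerical illustration

The simulation model of [15] has a normal random intercept, normal errors, and $N$ uniform on $\{2,3,4,5\}$. Its asymptotic constants can be computed exactly. If the intercept has variance $\lambda\sigma^2$, then (17) gives
$$\frac v{\sigma^4}=(1+\lambda)^2+\lambda^2,\qquad \frac{\sigma^4}{v^*}=\sum_{l=2}^5\frac{l(l-1)}{40}\cdot\frac{\{1+(l-1)\lambda\}^2+\lambda^2}{(1+l\lambda)^2}.$$

| $\lambda$ | $v/\sigma^4$ | $v^*/\sigma^4$ | $v/v^*$ | Interval length ratio $(v^*/v)^{1/3}$ |
|---|---|---|---|---|
| 1/4 | 1.625 | 1.274 | 1.28 | 0.92 |
| 1 | 5 | 1.456 | 3.43 | 0.66 |
| 4 | 41 | 1.540 | 26.6 | 0.33 |

The value used in [15] is $\lambda=1$. In that model, the usual covariance smoother asymptotically needs about 3.4 times as many subjects to match the adjusted one.

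## 6. Discussion

The local property describes the usual covariance smoother, but it does not describe the information in the data. The efficient variance depends on the joint law of all the visits of a subject. It lies between $\sigma^4$ and $v$, and it can be attained without modeling that law.

The results have four restrictions.

1. The controls have mean zero because the visit times are i.i.d. and independent of the process. Other designs need other controls.
2. The point $(s,t)$ is off the diagonal, and the number of visits is bounded. The limit in Corollary 2(a) is a statement about the constant $v^*$, not a limit theorem with $N$ growing with $n$.
3. Theorem 1 allows non-normal errors and unbounded non-Gaussian processes, but we have not proved that $v^*$ is optimal in those cases.
4. The results are of first order. The centering terms in the controls have variance of relative order $h$, and the coefficients must be estimated. We have not studied finite-sample performance.
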